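# Smoothed Online Target Tracking with Limited Memory: Sketching Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Smoothed Online Optimization for Target Tracking* (SOOTT) problem of Zeynali et al., the average of the last $w+1$ actions must follow a moving target. Each action is also charged for its distance to a hidden target and for switching. The algorithms proposed for SOOTT store the whole window. We ask what competitive ratio is possible when only $k$ vectors can be stored. We determine this ratio for all $k$, all window lengths, all cost weights and all dimensions, up to the condition number of the costs and absolute constant factors in the ratio and in $k$. For a fixed switching weight and a small adversarial weight, $\Theta(\sqrt w)$ vectors are necessary and sufficient for a constant ratio. As the switching weight $\lambda_2$ tends to zero, every algorithm with $k<w$ vectors has ratio $\Omega(\lambda_2^{-(1-k/w)})$. Our algorithms are explicit, linear and time-varying. The lower bounds cover all deterministic algorithms with continuous memory updates, and one of them rests on Gromov's waist inequality.

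## 1 Introduction

This paper studies how much memory is needed for SOOTT [1]. In each round an agent pays a tracking cost on the average of its last $n=w+1$ actions, an adversarial cost on its distance to a target that is revealed only afterwards, and a switching cost. All four algorithms of [1] keep $w$ past actions. This looks unavoidable, since updating a moving average requires the term that is about to leave it. However, the agent does not have to compute the average. It only has to compete with the offline optimum. *How much of the window must it remember?*

The question matters when windows are long. In the scheduling application of [1], the window is the period over which a service agreement is measured. A thirty-day agreement with five-minute slots spans 8,640 rounds for each tenant.

Two lines of theory come close to this question. Competitive algorithms for costs with memory [2–6] treat storage as free. Streaming algorithms [7, 8] limit storage, but their task is to report a statistic of the input. Appendix A discusses both.

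**Main contributions.** Let $\mu=m\lambda_1/2$ be the curvature of the adversarial cost, $\lambda=\lambda_2$ the switching weight, and $\kappa$ the condition number (see Section 2). Define

$$
\Phi(k)=\mu k^2+\frac{\lambda k^4}{n^2},\qquad \Gamma=1+\frac{\min\{\mu,n^{-2}\}}{\lambda},\qquad R_\infty=1+\frac{\mu}{\lambda+n^{-2}},
$$

$$
R(k)=\begin{cases}1+\dfrac1{\Phi(k)}+\dfrac{\mu+n^{-2}}{\lambda}\,\Gamma^{-k/w},&1\le k<w,\\[2mm] R_\infty,&k\ge w.\end{cases}\tag{1}
$$

We prove that **every algorithm with $k$ registers has competitive ratio $\Omega(R(k))$, and that $O(k)$ registers suffice for ratio $O(\kappa R(k))$.** A register holds one vector, and the implied constants are absolute.

*Competitive analysis.* We first give SWT, a semi-online algorithm that sees the current hidden target and attains the first two terms of (1). We then turn it into a fully online algorithm, SPT, at the price of the third term. Neither needs the restriction on $w$ and $\lambda_1$ imposed in [1].

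*Lower bounds.* Each term of (1) is necessary, even for nonlinear and time-varying algorithms. The term $1/\Phi(k)$ remains necessary with perfect predictions of the hidden target.

*Case study.* Depending on the weights, the memory requirement is constant, of order $\sqrt w$, or the whole window. Whenever the guarantee of [1] applies, $w\ge2$ and $\lambda\ge n^{-2}$, two registers match that guarantee up to an absolute constant.

*Technical novelty.* SWT computes a few measurements of the tracking residual exactly, rather than approximating the moving average itself. SPT stores many outgoing values in one register at different scales, and recovers them with the help of later inputs. To show that this is optimal, we combine the waist inequality with a counting argument for sequential prediction.

## 2 Problem Formulation

**Model and problem statement.** Fix $w\ge1$ and $\lambda_1,\lambda_2>0$. In round $t=1,\dots,T$, the agent sees $\tau_t\in\mathbb R^d$ and a function $f_t$, chooses $x_t\in\mathbb R^d$, and then sees $u_t\in\mathbb R^d$. With $|\cdot|$ the Euclidean norm, it pays

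$$
\Big|\frac1n\sum_{i=0}^w x_{t-i}-\tau_t\Big|^2+\lambda_1f_t(x_t-u_t)+\lambda_2|x_t-x_{t-1}|^2 .
$$

We keep the assumptions of [1].

**Assumption 1 (Costs).** Each $f_t$ is nonnegative, minimized at the origin, $m$-strongly convex and $\ell$-smooth. We write $\kappa=\ell/m$.

**Assumption 2 (Initialization).** All actions and targets are zero for $t\le0$.

The model of [1] names a compact action set, but its algorithms and proofs minimize without constraints. Our upper bounds are likewise for unconstrained actions. By rescaling the inputs, our lower bounds hold on every action set that contains a neighborhood of the origin.

**Definition 2.1.** A *$k$-register algorithm* has a state $\sigma_t\in(\mathbb R^d)^k$, with $\sigma_0$ fixed, and follows rules

$$
x_t=\pi_t(\sigma_{t-1},\tau_t,f_t),\qquad \sigma_t=\varphi_t(\sigma_{t-1},\tau_t,u_t,f_t).
$$

The maps $\pi_t$ are arbitrary, and each $\varphi_t$ is continuous in its first three arguments. The algorithm is *semi-online* if $\pi_t$ may also depend on $u_t$.

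Some regularity is needed, since otherwise one real number could encode the whole history. Continuity is the usual choice [8, 9]. The algorithms IGA and BEST of [1] are $w$-register algorithms, and IGA is semi-online.

**Challenges.** An agent that forgets part of its window cannot evaluate its own tracking error. Moreover, the inputs can be large while the optimal cost is tiny, because $\tau$ may be almost exactly the moving average of $u$. An error that is small relative to the inputs may therefore be large relative to the optimum.

**Competitive analysis.** As in [1], $\mathrm{CR}(\mathrm{ALG})$ is the supremum over instances of the algorithm's cost divided by the optimal offline cost. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

Sequences are indexed by $\mathbb Z$ and, unless stated otherwise, vanish at nonpositive indices. We put $\|x\|^2=\sum_t|x_t|^2$. Let $z$ be the delay, $(zx)_t=x_{t-1}$, and let

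$$
D=1-z,\qquad A=\tfrac1n(1+z+\dots+z^w),\qquad\text{so that}\qquad nAD=1-z^n.\tag{2}
$$

## 3 Small-Memory Algorithms for SOOTT

Following the plan of [1], we first assume that $u_t$ is visible and then remove this assumption. Both algorithms take a parameter $k\le w$. For larger $k$ we run them with $k=w$.

### 3.1 SWT: A Semi-online Algorithm with a Sketched Window

The *Sketched Window Tracker* (SWT) follows a smoothed copy of $u$ and adds a correction computed on a coarse time grid. It has three components.

*Smoother.* Let $\rho\in(0,1)$ solve $\lambda(1-\rho)^2=\mu\rho$. We write $v=\mathsf{Sm}_\mu(u)$ for the sequence $v_t=\rho v_{t-1}+(1-\rho)u_t$.

*Grid.* For an integer $2\le q\le n$, put $h=n/q$, which need not be an integer. Let $\bar Y$ be the piecewise linear interpolant of a sequence $Y$. Let $B$ be the quadratic B-spline supported on $[0,3]$. We move to and from the grid by

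$$
(SY)_j=\frac1h\int_{(j-2)h}^{(j-1)h}\bar Y(s)\,ds,\qquad (EZ)_t=\sum_jB\Big(\frac th-j\Big)(4Z_j-3Z_{j-1}).\tag{3}
$$

*Filter.* Put $\alpha=\sqrt\mu\,q$ and $\beta=\sqrt\lambda\,q^2/n$, so that $\alpha^2+\beta^2=\Phi(q)$. Define

$$
V=\frac1{16}\Big[\alpha\sum_{l=1}^{q-1}\frac{2-z^l-z^{-l}}{l^2}+\beta(2-z-z^{-1})\Big],\qquad \Delta=1-z^q+z^qV.\tag{4}
$$

Here $\Delta$ is a polynomial of degree less than $2q$ with constant term $1$. An equation $\Delta Z=c$ is therefore a causal recursion for $Z$.

> **Algorithm 1: Sketched Window Tracker (SWT).** Let $v=\mathsf{Sm}_\mu(u)$ and $b=\tau-Av$. Use the first mode that applies.
>
> 1. *Full:* $k=w$ and $\Phi(n)\le1$. Take $q=n$ and replace $S$ and $E$ by the identity.
> 2. *Sketch:* some integer $q\in[2,k]$ has $\Phi(q)\le1$. Take the largest such $q$.
> 3. *Idle:* $\mu\ge\lambda/n^2$.
> 4. *Slow:* $\mu<\lambda/n^2$.
>
> In the full and sketch modes, solve $\Delta Z=Sb$, set $y=nDEZ$, and play $\hat x=v+y$.
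>
> In the idle mode, set $y=0$ and play $\hat x=v$.
>
> In the slow mode, play $\hat x=z\,\mathsf{Sm}_{1+\mu}\big((\tau+\mu u)/(1+\mu)\big)$.

In the sketch mode the sequence $b$ is never formed, since that would require the whole window. Each $(Sb)_j$ is a known linear combination of inputs, so it can be accumulated exactly in one register as those inputs arrive.

**Theorem 3.1.** *SWT uses $O(k)$ registers. It satisfies $\mathrm{CR}(\mathrm{SWT})\lesssim\kappa(1+1/\Phi(k))$ for $k<w$, and $\mathrm{CR}(\mathrm{SWT})\lesssim\kappa$ for $k\ge w$. In the full and slow modes, $\hat x_t$ does not depend on $u_t$. In the other two modes, $y_t$ is known before round $t$.*

The proof is in Appendix B.1. In terms of cumulative actions, the moving average becomes a difference across one window, and this operation commutes with (3). The filter solves the resulting coarse problem within a constant factor. What remains is a spline approximation error, which the optimum's adversarial and switching costs control.

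**Remark 3.1 (The clock is needed).** Consider the limiting case $\lambda=0$, with $d=1$ and $f_t(x)=mx^2/2$. Theorem 3.1 still holds there, with $v=u$. A time-invariant linear algorithm with $k<w$ registers satisfies $G_0x=G_1\tau+G_2u$ for polynomials $G_i$ in $z$ of degree at most $k$, with $G_0(0)=1$. Instances with $\tau=Au$ have optimal cost zero, so a finite ratio forces $G_1A=G_0-G_2$. Comparing degrees gives $G_1=0$, so the algorithm always plays $x=u$. On $u=0$ and a long constant $\tau$, its ratio tends to $1+1/\mu$. Such an algorithm gains nothing from its registers.

### 3.2 SPT: A Fully Online Algorithm for SOOTT

The *Superposition Tracker* (SPT) replaces the unknown $v_t$ by a prediction $\hat v_t$, and cancels the prediction error in the next round. Put $g=Dv$. By (2),

$$
g_t=n(D^2\tau)_t+g_{t-n}-\omega_t,\qquad\text{where }\omega=nD^2b.\tag{5}
$$

The term $\omega$ is controlled by the optimal cost. To predict $v_t$, the algorithm therefore mainly needs to recall $g_{t-n}$.

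> **Algorithm 2: Superposition Tracker (SPT).** In the full and slow modes, run SWT. Otherwise take $v$ and $y$ from SWT and play
> $$x_t=y_t+\hat v_t-\varepsilon_{t-1},\qquad\text{where }\varepsilon_t=\hat v_t-v_t .$$
> Put $p=\lfloor w/k\rfloor$ and $\delta=\Gamma^{-1/(2p)}$. If $\delta>1/2$, use $\hat v_t=v_{t-1}$. If $\delta\le1/2$, proceed as follows.
>
> 1. For each $a=0,p,2p,\dots$, accumulate $c^{(a)}=\sum_{j=1}^p\delta^{j-1}g_{a+j}$ in one register.
> 2. In rounds $t\le n$, use $\hat v_t=v_{t-1}+n(D^2\tau)_t$.
> 3. In round $t=n+a+i$ with $1\le i\le p$, use $\hat v_t=v_{t-1}+n(D^2\tau)_t+c^{(a)}$. After seeing $u_t$, overwrite $c^{(a)}$ with $\varepsilon_t/\delta$, or free the register if $i=p$.

**Theorem 3.2.** *SPT is fully online, uses $O(k)$ registers, and satisfies $\mathrm{CR}(\mathrm{SPT})\lesssim\kappa R(k)$ for every $k\ge1$.*

The proof is in Appendix B.2. Reading a register produces two errors. Later values of the block interfere at relative scale $\delta$. The noise $\omega$ is amplified by up to $\delta^{1-p}$. Our choice of $\delta$ balances the two.

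## 4 Lower Bounds for SOOTT

### 4.1 The Cost of a Coarse Window

**Theorem 4.1.** *For $1\le k<w$, every semi-online $k$-register algorithm has $\mathrm{CR}\gtrsim1/\Phi(k)$, even on instances with $u\equiv0$. The same bound holds for the expected cost of a randomized algorithm that has a free random seed and a state of $kd$ bits, with no continuity assumption.*

The proof is in Appendix B.3. The adversary requests a smooth profile during one window and then sets the target to zero. To keep its average at zero, the agent must replay its own earlier actions as they leave the window. By the Borsuk–Ulam theorem, it confuses some profile with its negative.

**Remark 4.1.** SWT is therefore optimal among semi-online algorithms, up to $\kappa$ and constant factors. Since $u\equiv0$, predictions of the hidden target, as used by PGA and CoRT in [1], cannot replace this memory.

### 4.2 The Cost of a Hidden Target

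**Theorem 4.2.** *For every $k\ge1$, every fully online $k$-register algorithm has $\mathrm{CR}\gtrsim R(k)$.*

The proof is in Appendix B.4. Two confusable histories are not enough here, since the first revealed $u_t$ may tell them apart. We use the waist inequality to find one memory state shared by many histories. If the agent's cost were small, it would predict all of them well, one step at a time. A volume bound shows that there are too many for this.

## 5 Case Study: Three Regimes of the Memory Requirement

We now evaluate (1) in three regimes, with $\kappa$ fixed.

**Strong adversarial weight: two registers.** The guarantee of [1] requires $\mu>(w-1)/(w+1)$, which gives $\mu>1/3$ for $w\ge2$. The bound proved there for BEST is at least $\kappa R_\infty$. Suppose also that $\lambda\ge n^{-2}$. Algorithm 2 with $y=0$ and $\hat v_t=v_{t-1}$ plays

$$
x_t=2v_{t-1}-v_{t-2}.
$$

By (10) and (11) below, its ratio is $\lesssim\kappa(1+1/\mu+(\mu+n^{-2})/\lambda)\lesssim\kappa R_\infty$. The window need not be stored at all.

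**Weak adversarial weight: a square-root law.** Let $\lambda\ge\max\{\mu,n^{-2}\}$. Then $R_\infty$ and the third term of (1) are both at most $2$. A constant ratio is therefore possible with

$$
\Theta\Big(1+\min\big\{\mu^{-1/2},\ \sqrt w\,\lambda^{-1/4}\big\}\Big)
$$

registers, and impossible with asymptotically fewer. For fixed $\lambda$ and $\mu\le1/w$, this is $\Theta(\sqrt w)$. If $\mu\le\lambda/n^2$, the ratio below this threshold is of order $w^2/(\lambda k^4)$.

**Vanishing switching weight: the whole window.** Fix $w$ and $\mu$, and let $\lambda\to0$. Then $\Gamma$ is of order $1/\lambda$. Every algorithm with $k<w$ registers has ratio

$$
\Omega\big(\lambda^{-(1-k/w)}\big).
$$

If $k$ divides $w$, Algorithm 2 with $y=0$ attains this exponent with $k+5$ registers (Appendix B.2). The guarantee for BEST stays bounded as $\lambda\to0$. No algorithm with even one register fewer has this property.

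## 6 Concluding Remarks

Formula (1) separates two effects of forgetting. The agent loses time resolution inside the window, which costs a polynomial in $1/k$. It also loses the ability to infer the hidden target from the visible one, and this cost decays exponentially in $k$.

Our bounds leave a factor $\kappa$ in the ratio and a constant factor in the number of registers. The upper bounds assume exact real arithmetic and unconstrained actions. The trade-off under hard constraints remains open.

## Appendix A. Additional Literature Review

**Online optimization with memory.** Goel et al. [2] found the optimal ratio for strongly convex costs with quadratic switching. Shi et al. [3] treated longer memory and hidden minimizers, and Pan et al. [4] added delayed feedback. Simulating a semi-online algorithm, as SPT does, comes from [3] and is also used in [1]. For fixed quadratic costs, [5, 6] construct controllers with optimal competitive ratio. These methods keep the full state of the system, which in SOOTT contains the window.

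**Space complexity.** Datar et al. [7] approximate sliding-window sums of nonnegative integers in polylogarithmic space. Their error is relative to the sum, which in SOOTT may far exceed the optimal tracking error. The closest work on storage is by Andersson and Yehudayoff [8]. They use the Borsuk–Ulam theorem to bound the space needed for online convolution from below by a Hankel rank. The same topological step underlies the theory of continuous widths [9], and Theorem 4.1 adapts it to competitive analysis. We know of no earlier trade-off between storage and competitive ratio for sliding-window costs.

**Borrowed tools.** A zero-phase low-pass filter inside a delay loop, as in (4), is a standard device of repetitive control [10, 11]. Reducing the cost of such loops, for example by running them at a lower rate, is also known in that field [12]. Lemma B.2 is a causal form of standard spline estimates. The storage scheme of SPT borrows from superposition coding [13] and from analog codes based on expanding maps [14]. Proposition B.4 is due to Gromov [15], and its transfer to the cube follows Klartag [16].

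## Appendix B. Proofs of Theoretical Results

We first prove the lemmas and then the four theorems.

**Lemma B.1.** *If $v=\mathsf{Sm}_\mu(u)$, then every sequence $x$ satisfies*

$$
\mu\|x-v\|^2+\lambda\|D(x-v)\|^2\le2\big(\mu\|x-u\|^2+\lambda\|Dx\|^2\big).
$$

*Proof.* Assume that the right side is finite. We have $(1-\rho z)(x-v)=\rho Dx+(1-\rho)(x-u)$, so $x-v$ is square-summable. On the unit circle, $\mu+\lambda|1-z|^2=(\lambda/\rho)|1-\rho z|^2$. By Parseval and Cauchy–Schwarz, the left side is

$$
\frac\lambda\rho\,\|\rho Dx+(1-\rho)(x-u)\|^2\le\frac\lambda\rho\Big(\frac{\rho^2}\lambda+\frac{(1-\rho)^2}\mu\Big)\big(\lambda\|Dx\|^2+\mu\|x-u\|^2\big).
$$

The prefactor equals $\rho+1\le2$. ∎

**Lemma B.2.** *The operators (3) have the following properties.*

1. *$Sz^n=z^qS$ and $Ez^q=z^nE$.*
2. *$(SY)_j$ involves only $Y_t$ with $jh-3h<t<jh$, and $(EZ)_t$ involves only $Z_j$ with $t-4h<jh<t$.*
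3. *For $i=0,1,2$, we have $\|D^iSY\|\lesssim h^{i-1/2}\|D^iY\|$ and $\|D^iEZ\|\lesssim h^{1/2-i}\|D^iZ\|$.*
4. *For $i=1,2$, we have $\|Y-ESY\|\lesssim h^i\|D^iY\|$.*

*Proof.* Parts 1 and 2 follow from $qh=n$ and $h\ge1$.

The coefficients of $(SY)_j$ are nonnegative, sum to $1$, and are at most $1/h$. Each $t$ occurs for at most three $j$. Jensen's inequality gives $\|SY\|^2\le3\|Y\|^2/h$.

For $i\in\{1,2\}$ we use the following observation. Let $\Lambda(Y)=\sum_{t\in I}c_tY_t$, where $I$ is an interval of $O(h)$ integers and $\sum|c_t|=O(1)$. Suppose that $\Lambda$ vanishes on polynomials of degree less than $i$. Subtract from $Y$ the polynomial of degree less than $i$ that agrees with it at the first $i$ points of $I$. The remainder is at most $|I|^{i-1}\sum_{t\in I}|(D^iY)_t|$ throughout $I$. By Cauchy–Schwarz,

$$
|\Lambda(Y)|^2\lesssim h^{2i-1}\sum_{t\in I}|(D^iY)_t|^2.\tag{6}
$$

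Apply (6) to $(D^iSY)_j$ and sum over $j$. Each $t$ lies in $O(1)$ of the intervals, which proves part 3 for $S$.

The B-spline satisfies $\sum_jB(s-j)=1$ and $\sum_j(j+\frac32)B(s-j)=s$. For the two-sided sequence $Y_t=t$ we have $(SY)_j=h(j-\frac32)$, and hence $4(SY)_j-3(SY)_{j-1}=h(j+\frac32)$. So $ES$ reproduces affine sequences. Apply (6) to $(Y-ESY)_t$ and sum over $t$. Each index now lies in $O(h)$ intervals, which proves part 4.

Finally, let $Z'=(4-3z)Z$ and $\psi(s)=\sum_jB(s-j)Z'_j$. This function is $C^1$ and piecewise quadratic. By the derivative formula for B-splines, $\psi^{(i)}(s)$ is, for almost every $s$, a convex combination of the $(D^iZ')_j$ with $s-3\le j\le s$. The value $(D^iEZ)_t$ is an $i$-th difference of $\psi$ with step $1/h\le1$. Therefore

$$
|(D^iEZ)_t|\le h^{-i}\max\big\{|(D^iZ')_j|:\ t/h-5\le j\le t/h\big\}.
$$

Each $j$ occurs for at most $6h$ values of $t$, and $\|D^iZ'\|\le7\|D^iZ\|$. This proves part 3 for $E$. ∎

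**Lemma B.3.** *If $q\ge2$ and $\alpha^2+\beta^2\le1$, then every sequence $Z$ satisfies*

$$
\|z^qVZ\|\lesssim\alpha\|DZ\|+\beta\|D^2Z\|,
$$

$$
\|(1-z^q)Z\|+\alpha\|DZ\|+\beta\|D^2Z\|\lesssim\|\Delta Z\|.
$$

*Proof.* Let $z=\exp(\mathrm i\theta)$ with $|\theta|\le\pi$, and put $W=\alpha|1-z|+\beta|1-z|^2$. The value $V$ is real, and

$$
0\le V\le\tfrac14\big(\alpha\pi^2/6+\beta\big)\le\tfrac12 .
$$

Since $\sum_{l\ge1}\min\{\theta^2,4/l^2\}\lesssim|\theta|$, we have $V\lesssim W$. The polynomial $z^qV/(1-z)$ thus has modulus $\lesssim\alpha+\beta|1-z|$. Parseval applied to $DZ$ gives the first claim.

For the second claim, note that

$$
|\Delta|^2=V^2+(1-V)|1-z^q|^2\ge V^2+\tfrac12|1-z^q|^2 .
$$

If $|\theta|\le\pi/q$, then $|1-z^q|\ge|1-z|\ge W/3$. If $|\theta|\ge\pi/q$, then at least $\pi/(2|\theta|)$ integers $l\in[1,q-1]$ satisfy $l|\theta|\le\pi$. Each contributes at least $4\theta^2/\pi^2$ to the sum in (4), so $V\gtrsim W$. In both cases $|\Delta|\gtrsim|1-z^q|+W$.

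The polynomial $1-\Delta=z^q(1-V)$ vanishes at $0$ and has modulus at most $1$ on the circle. By the Schwarz lemma, $\Delta$ has no zero in the open unit disk. The rational functions

$$
\frac{1-z^q}\Delta,\qquad\frac{\alpha(1-z)}\Delta,\qquad\frac{\beta(1-z)^2}\Delta
$$

therefore have no pole in the closed disk, and they are bounded by an absolute constant. They define causal convolutions of norm $O(1)$. Apply these to $\Delta Z$. ∎

Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$, and let $\mathbb B^N$ be the unit ball.

**Proposition B.4 (Gromov [15]; see [16, Theorem 1.1]).** *If $1\le K\le N$, every continuous map $\mathbb R^N\to\mathbb R^K$ has a fiber $L$ with $\gamma_N(L+r\mathbb B^N)\ge\gamma_K(r\mathbb B^K)$ for all $r>0$.*

**Lemma B.5.** *If $1\le K\le N$ and $0<\eta\le1$, every continuous map $(0,1)^N\to\mathbb R^K$ has a fiber $F$ with $\operatorname{vol}(F+\eta\sqrt N\,\mathbb B^N)\ge(\eta/2)^K$.*

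*Proof.* Let $\Psi:\mathbb R^N\to(0,1)^N$ apply the Gaussian distribution function to each coordinate. It is a $1$-Lipschitz homeomorphism that sends $\gamma_N$ to Lebesgue measure. Apply Proposition B.4 to the composition of the given map with $\Psi$. Take $F=\Psi(L)$ and $r=\eta\sqrt N$. Then $F+r\mathbb B^N$ contains $\Psi(L+r\mathbb B^N)$, so its volume is at least

$$
\gamma_K(r\mathbb B^K)\ge\gamma_1([-\eta,\eta])^K\ge(\eta/2)^K.\qquad∎
$$

### B.1 Proof of Theorem 3.1

**Reduction to quadratic costs.** Let

$$
J(x)=\sum_{t=1}^T\Big(|(Ax)_t-\tau_t|^2+\mu|x_t-u_t|^2+\lambda|(Dx)_t|^2\Big).
$$

Let $x^*$ minimize $J$, and let $J^*=J(x^*)$. By Assumption 1, the true cost of $x$ lies between $c_0+J(x)$ and $c_0+\kappa J(x)$, where $c_0=\lambda_1\sum_tf_t(0)\ge0$.

For $t>T$, set $x^*_t=u_t=x^*_T$ and $\tau_t=(Ax^*)_t$. This does not change the algorithm's first $T$ actions. With $r=\tau-Ax^*$, we have

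$$
J^*=\|r\|^2+\mu\|x^*-u\|^2+\lambda\|Dx^*\|^2 .
$$

Define $\|e\|_J^2=\|Ae\|^2+\mu\|e\|^2+\lambda\|De\|^2$. The triangle inequality gives $\sqrt{J(x)}\le\sqrt{J^*}+\|x-x^*\|_J$. Hence

$$
\|x-x^*\|_J^2\le KJ^*\ \text{ on all instances}\quad\Longrightarrow\quad\mathrm{CR}\le2\kappa(1+K).\tag{7}
$$

Put $y^*=x^*-v$ and $Y^*_t=\frac1n\sum_{s\le t}y^*_s$, so that $y^*=nDY^*$. Lemma B.1 and (2) give

$$
\mu\|y^*\|^2+\lambda\|Dy^*\|^2\le2J^*,\qquad b=Ay^*+r=(1-z^n)Y^*+r.\tag{8}
$$

**Sketch mode.** Since $\alpha h=\sqrt\mu\,n$ and $\beta h^2=\sqrt\lambda\,n$, every $Y$ satisfies

$$
\|nDY\|_J^2=\|(1-z^n)Y\|^2+\alpha^2h^2\|DY\|^2+\beta^2h^4\|D^2Y\|^2.\tag{9}
$$

By (8), both $\alpha h\|DY^*\|$ and $\beta h^2\|D^2Y^*\|$ are at most $\sqrt{2J^*}$. Split the error as

$$
\hat x-x^*=nDE\tilde Z+nDH,\qquad\tilde Z=Z-SY^*,\qquad H=ESY^*-Y^* .
$$

By (8) and Lemma B.2(1), $Sb=(1-z^q)SY^*+Sr$. Hence $\Delta\tilde Z=Sr-z^qVSY^*$. Lemmas B.2(3) and B.3 give

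$$
\|\Delta\tilde Z\|\lesssim h^{-1/2}\big(\|r\|+\alpha h\|DY^*\|+\beta h^2\|D^2Y^*\|\big)\lesssim h^{-1/2}\sqrt{J^*}.
$$

Now use (9), Lemma B.2(1), Lemma B.2(3) and Lemma B.3:

$$
\|nDE\tilde Z\|_J\lesssim h^{1/2}\big(\|(1-z^q)\tilde Z\|+\alpha\|D\tilde Z\|+\beta\|D^2\tilde Z\|\big)\lesssim h^{1/2}\|\Delta\tilde Z\|\lesssim\sqrt{J^*}.
$$

For the other part, Lemma B.2(3) gives $\|D^iH\|\lesssim\|D^iY^*\|$ for $i=1,2$. Lemma B.2(4) gives

$$
\|H\|\lesssim\min\{h\|DY^*\|,\ h^2\|D^2Y^*\|\}\lesssim\sqrt{J^*}/\max\{\alpha,\beta\}.
$$

By (9), $\|nDH\|_J^2\lesssim(1+1/\Phi(q))J^*$. Either $q=k$, or $\Phi(q)\ge\Phi(q+1)/16>1/16$. In both cases $\|\hat x-x^*\|_J^2\lesssim(1+1/\Phi(k))J^*$.

**Full mode.** The same argument applies with $h=1$ and $H=0$. It gives $\|\hat x-x^*\|_J^2\lesssim J^*$.

**Idle mode.** Since $\|Ae\|\le\|e\|$, inequality (8) gives, for all parameter values,

$$
\|v-x^*\|_J^2\le2(1+1/\mu)J^*.\tag{10}
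$$

In the idle mode, $1/\mu\le2/\Phi(1)$.

**Slow mode.** Let $u'=(\tau+\mu u)/(1+\mu)$ and $v'=\mathsf{Sm}_{1+\mu}(u')$. We have $\|\tau-x^*\|\le\|r\|+n\|Dx^*\|$. By convexity,

$$
(1+\mu)\|u'-x^*\|^2\le\|\tau-x^*\|^2+\mu\|u-x^*\|^2\lesssim(1+n^2/\lambda)J^* .
$$

Lemma B.1, with $1+\mu$ in place of $\mu$, gives the same bound for $\|v'-x^*\|_J^2$. Moreover, $\hat x-x^*=z(v'-x^*)-Dx^*$. Since $\mu<\lambda$,

$$
\|Dx^*\|_J^2\le(1+\mu+4\lambda)J^*/\lambda\le(5+1/\lambda)J^* .
$$

Thus $\|\hat x-x^*\|_J^2\lesssim(1+n^2/\lambda)J^*$. In the slow mode, $n^2/\lambda\le2/\Phi(1)$.

**The ratio.** In the idle and slow modes, either $k=1$ or $\Phi(1)\ge\Phi(2)/16>1/16$. So (7) holds in every mode with $K\lesssim1+1/\Phi(k)$. If $k=w$ and the mode is not full, then $\Phi(w)\ge\Phi(n)/16>1/16$. Hence $K\lesssim1$ in every mode when $k=w$.

**Registers and timing.** The idle and slow modes use one register, and their timing claims are immediate.

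In the sketch mode, $(Sb)_j$ is a fixed linear combination of the $\tau_t$ and $v_t$ with $jh-3h-n<t<jh$. So $q+O(1)$ of these sums are in progress at any time. When one is complete, $Z_j$ is computed from it and the previous $2q-1$ values of $Z$. Storing the partial sums, the last $2q+O(1)$ values of $Z$, and $v_t$ takes $3q+O(1)$ registers. All updates are linear. By Lemma B.2(2), $y_t$ depends only on rounds before $t$.

In the full mode, we store the last $n$ values of $v$ and the last $2n$ values of $Z$. Since $\Delta(0)=1$, the coefficient of $v_t$ in $Z_t$ is $-1/n$. So $v_t$ cancels in $\hat x_t=v_t+n(Z_t-Z_{t-1})$, and $\hat x_t$ does not depend on $u_t$. ∎

### B.2 Proof of Theorem 3.2

The full and slow modes are covered by Theorem 3.1. In the other two modes, the action is computable before $u_t$ arrives, and $x=\hat x+D\varepsilon$. By (2),

$$
\|D\varepsilon\|_J^2\le(4n^{-2}+4\mu+16\lambda)\|\varepsilon\|^2 .
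$$

By (8), $\|g\|\le\|Dx^*\|+\|Dy^*\|\le3\sqrt{J^*/\lambda}$. The rule $\hat v_t=v_{t-1}$ has $\varepsilon=-g$, so for all parameter values it satisfies

$$
\|D\varepsilon\|_J^2\lesssim\Big(1+\frac{\mu+n^{-2}}\lambda\Big)J^* .\tag{11}
$$

We claim that SPT has $\|\varepsilon\|\lesssim\delta\sqrt{J^*/\lambda}$. If $\delta>1/2$, this follows from the bound on $\|g\|$.

Let $\delta\le1/2$. By (5), $\varepsilon_t=\omega_t$ for $t\le n$. In later rounds, $\varepsilon_t=\omega_t+c-g_{t-n}$, where $c$ is the register content used in round $t$. Induction on $i$ gives

$$
\varepsilon_{n+a+i}=\sum_{j=i+1}^p\delta^{j-i}g_{a+j}+\sum_{j=1}^i\delta^{j-i}\omega_{n+a+j}\qquad(1\le i\le p).
$$

Young's convolution inequality on each block yields

$$
\|\varepsilon\|\le2\delta\|g\|+2\delta^{1-p}\|\omega\| .
$$

By (2) and (8), $\omega=(1-z^n)Dy^*+nD^2r$. Hence

$$
\|\omega\|\le4\|y^*\|+4n\|r\|\lesssim\sqrt{J^*/\min\{\mu,n^{-2}\}} .
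$$

Since $\Gamma=\delta^{-2p}\ge4$, we have $\min\{\mu,n^{-2}\}=\lambda(\Gamma-1)\ge\lambda\delta^{-2p}/2$. Thus $\|\omega\|\lesssim\delta^p\sqrt{J^*/\lambda}$, and the claim follows.

Because $p\le w/k$, we have $\delta^2\le\Gamma^{-k/w}$. Together with Appendix B.1, this gives

$$
\|x-x^*\|_J^2\lesssim\Big(1+\frac1{\Phi(k)}+\frac{\mu+n^{-2}}\lambda\,\Gamma^{-k/w}\Big)J^* .
$$

For $k<w$, the ratio follows from (7). For $k=w$ we use

$$
\frac{\mu+n^{-2}}{\lambda\Gamma}=\frac{\mu+n^{-2}}{\lambda+\min\{\mu,n^{-2}\}}\le2R_\infty+\frac2{\Phi(n)}.\tag{12}
$$

The first term on the right covers $\mu\ge n^{-2}$. The second covers $\mu<n^{-2}$, since $\Phi(n)=(\mu+\lambda)n^2$. As the mode is not full, $\Phi(n)>1$ and $\Phi(w)>1/16$. The ratio is therefore $\lesssim\kappa R_\infty$.

After round $t$, the register $c^{(a)}$ is in use only if $t-n-p<a<t$. This range contains at most $\lceil w/p\rceil+1\le2k+1$ multiples of $p$. Beyond these registers and those needed for $y$, SPT stores $v_t$, $\varepsilon_t$, $\tau_t$ and $\tau_{t-1}$. All updates are linear. ∎

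The bound on $\varepsilon$ does not involve $y$. By (10), the prediction scheme can therefore be run with $y=0$ for any parameters, with $1/\mu$ in place of $1/\Phi(k)$ in the ratio. If $k$ divides $w$, this variant uses at most $(k+1)+4$ registers, as stated in Section 5.

### B.3 Proof of Theorem 4.1

All lower bounds use $f_t(x)=\frac m2|x|^2$, so the cost is $J$. Write ALG and OPT for the online and optimal costs, and let $e=Ax-\tau$ be the algorithm's tracking error.

Take $T=n+w$, and suppose that $\tau_t=0$ for $t\ge n$. Adding up the window sums gives

$$
\Xi_i-\tau_i=e_i+e_{n+i}-e_n\quad(0\le i\le w),\qquad\text{where }\Xi_i=\frac1n\sum_{j=1}^ix_{n+j}.\tag{13}
$$

Moreover, $\sum_{i=0}^w|e_i+e_{n+i}|^2\le2\,\mathrm{ALG}$.

**A space of smooth profiles.** There is a $(k+1)$-dimensional space $\mathcal V$ of real, two-sided, $n$-periodic sequences of mean zero on which

$$
\|D\Theta\|\lesssim\frac kn\|\Theta\|,\qquad\|D^2\Theta\|+|\Theta_0-\Theta_{-1}|\lesssim\frac{k^2}{n^2}\|\Theta\|.\tag{14}
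$$

Here the norms are taken over one period. If $k+2\le w$, start from the span of the $k+2$ nonconstant real Fourier modes of lowest frequency. Their frequencies are $O(k/n)$. Take a $(k+1)$-dimensional subspace on which $\Theta_0=\Theta_{-1}$. If $k=w-1$, take all periodic sequences of mean zero. Then (14) holds because $k/n\ge1/3$.

**The instances.** For $\Theta\in\mathcal V^d$ with $\|\Theta\|\le1$, let $u\equiv0$. Let $\tau_t=\Theta_t-\Theta_0$ for $1\le t\le w$, and let $\tau_t=0$ afterwards.

The actions $x^\circ_t=n(\Theta_t-\Theta_{t-1})$, $t\ge1$, have zero tracking cost. Their increments are $n(D^2\Theta)_t$, with an additional $n(\Theta_0-\Theta_{-1})$ at $t=1$. By (14), $\mathrm{OPT}\lesssim\Phi(k)$.

**The online cost.** Inputs after round $w$ do not depend on $\Theta$, so $\Xi$ is a function of $\sigma_w$. Let $\Pi$ subtract the mean over $i=0,\dots,w$. It is an orthogonal projection, it removes the constant $e_n$ in (13), and $\Pi\tau=\Theta$. Hence

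$$
\|\Pi\Xi-\Theta\|^2\le2\,\mathrm{ALG}.\tag{15}
$$

The map $\Theta\mapsto\sigma_w\in\mathbb R^{kd}$ is continuous on the unit sphere of $\mathcal V^d$, which has dimension $(k+1)d-1\ge kd$. By the Borsuk–Ulam theorem, two antipodal points $\pm\Theta$ give the same state, and hence the same $\Pi\Xi$. One of them is at distance at least $1$ from $\Pi\Xi$. On that instance $\mathrm{ALG}\ge1/2$.

For the second statement, draw $\Theta$ uniformly from the unit ball and fix the random seed. Then $\Pi\Xi$ takes at most $2^{kd}$ values. By (15), the event $\mathrm{ALG}\le1/32$ lies in a union of $2^{kd}$ balls of radius $1/4$. Its probability is at most $2^{kd}4^{-(k+1)d}\le1/2$. Averaging over the seed shows that some fixed $\Theta$ has expected online cost at least $1/64$. ∎

### B.4 Proof of Theorem 4.2

**One round.** Take $T=1$ and $\tau_1=0$. Let $u_1$ be a unit vector with $\langle u_1,x_1\rangle\le0$. Then $\mathrm{ALG}\ge\mu$, while $\mathrm{OPT}=\mu/R_\infty$. Thus $\mathrm{CR}\ge R_\infty$, which settles the case $k\ge w$.

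Now let $k<w$ and assume that CR is finite. By Theorem 4.1, only the third term of (1) remains.

**The instances.** Put $N=wd$, $\eta=\Gamma^{-1/2}$ and $T=n+w$. For $\xi=(\xi_1,\dots,\xi_w)\in(0,1)^N$, let $\bar\xi$ be a nearest point of $\eta\mathbb Z^N$. Then $\|\xi-\bar\xi\|\le\eta\sqrt N/2$. Set $\xi_0=\xi_n=\bar\xi_0=0$ and

$$
\begin{aligned}
\tau_t&=\xi_t/n,&u_t&=\xi_t-\xi_{t-1}&&(1\le t\le n),\\
\tau_{n+i}&=0,&u_{n+i}&=\bar\xi_i-\bar\xi_{i-1}&&(1\le i\le w).
\end{aligned}
$$

The rounding affects only rounds after $n$, so $\sigma_n$ is a continuous function of $\xi$.

**The offline cost.** Playing $u_t$ for $t\le n$ incurs no tracking or adversarial cost. There are two ways to continue.

- Playing $\xi_i-\xi_{i-1}$ in round $n+i$ gives zero tracking cost and adversarial cost at most $\mu\eta^2N$.
- Playing $u_{n+i}$ gives zero adversarial cost and tracking cost at most $n^{-2}\eta^2N$.

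In both cases every coordinate of every action is at most $2$ in absolute value, so the switching cost is $\lesssim\lambda N$. Since $\min\{\mu,n^{-2}\}\,\eta^2\le\lambda$, we get $\mathrm{OPT}\lesssim\lambda N$.

Let $M=\sup_\xi\mathrm{ALG}$, and define $\zeta\ge0$ by $\zeta^2N(\mu+n^{-2})=9M$. Then

$$
\frac{\mu+n^{-2}}\lambda\,\zeta^2\lesssim\mathrm{CR}.\tag{16}
$$

**A cheap algorithm predicts well.** Let $a=(x_{n+i}-u_{n+i})_{i=1}^w\in\mathbb R^N$. The adversarial cost gives $\|a\|\le\sqrt{M/\mu}$. Taking differences in (13) gives

$$
x_{n+i}-(\xi_i-\xi_{i-1})=n\big[(e_i+e_{n+i})-(e_{i-1}+e_{n+i-1})\big].
$$

So also $\|a\|\le\sqrt{8n^2M}+\eta\sqrt N$. Since $\min\{1/\mu,8n^2\}\le9/(\mu+n^{-2})$, we conclude that

$$
\|a\|\le(\zeta+\eta)\sqrt N\qquad\text{for every }\xi.\tag{17}
$$

**Few histories can be predicted from one state.** Let $F$ be the fiber of $\xi\mapsto\sigma_n$ provided by Lemma B.5 with $K=kd$. Let $\bar F=\{\bar\xi:\xi\in F\}$.

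The algorithm acts before it sees $u_{n+i}$. So on $F$, the action $x_{n+i}$ depends only on $\bar\xi_1,\dots,\bar\xi_{i-1}$. Hence there are functions $P_i$ with

$$
a_i=P_i(\bar\xi_1,\dots,\bar\xi_{i-1})-\bar\xi_i\qquad(\xi\in F).
$$

If two points of $\bar F$ first differ at index $i$, their values of $a_i$ differ by a nonzero element of $\eta\mathbb Z^d$. The open cubes of side $\eta$ centered at the vectors $a$, one for each point of $\bar F$, are therefore disjoint. By (17), they lie in the ball of radius $(\zeta+2\eta)\sqrt N$. A ball of radius $s\sqrt N$ in $\mathbb R^N$ has volume at most $(5s)^N$. Thus

$$
|\bar F|\,\eta^N\le\big(5(\zeta+2\eta)\big)^N .
$$

**Comparison with the waist.** The set $F+\eta\sqrt N\,\mathbb B^N$ is covered by the balls of radius $\frac32\eta\sqrt N$ around the points of $\bar F$. By Lemma B.5,

$$
(\eta/2)^{kd}\le|\bar F|\,(7.5\,\eta)^N\le\big(38(\zeta+2\eta)\big)^N .
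$$

Taking $N$-th roots gives $\eta^{k/w}\le76(\zeta+2\eta)$. Hence $\Gamma^{-k/w}\lesssim\zeta^2+\Gamma^{-1}$. By (16) and (12),

$$
\frac{\mu+n^{-2}}\lambda\,\Gamma^{-k/w}\lesssim\mathrm{CR}+R_\infty+\frac1{\Phi(n)} .
$$

The one-round bound gives $R_\infty\le\mathrm{CR}$. Theorem 4.1 gives $1/\Phi(n)\le1/\Phi(k)\lesssim\mathrm{CR}$. Every term of $R(k)$ is therefore $\lesssim\mathrm{CR}$. ∎
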